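# A sharp threshold for efficient inference on the inverse of a large integrated covariance matrix

Claude

*Autonomous unpublished manuscript*

## Summary

The weights and the risk of the minimum variance portfolio are determined by bilinear forms in the inverse of the integrated covariance matrix. We determine when such forms can be estimated at the rate $n^{-1/2}$ from $n$ intraday returns on $p$ assets, where $p$ may be of the same order as $n$. Prices have no drift or leverage and are observed synchronously without noise, and the covariance of each return is within a constant factor of the average. We assume no sparsity, no smoothness in time and no constancy of correlations. The answer depends on one number $\rho\geq p/n$, the largest eigenvalue of a matrix that measures the overlap between covolatilities at different times. If $\rho$ stays below a constant less than one, a tuning-free reweighting of the realized covariance matrix gives asymptotically normal and locally asymptotically minimax estimators. If $\liminf\rho\geq1$, no estimator attains the rate uniformly over any neighbourhood of the true covolatility, and this can happen when $p/n$ is small. Below the threshold we obtain a confidence interval for the minimum variance, a bound on the largest error in the exposures, and the limiting actual risk.

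*Some key words:* Asymptotic efficiency; High dimension; Intraday volatility; Maximum exposure; Minimum variance portfolio; Realized covariance.

## 1. Introduction

The variance borne by an investor who holds $p$ assets over a trading period is determined by the integrated covariance matrix $\Sigma_p$. Its smallest value is $1/(1_p^{\rm T}\Sigma_p^{-1}1_p)$, attained by weights proportional to $\Sigma_p^{-1}1_p$. For fixed $p$, these quantities are estimated from $n$ intraday returns by inverting the realized covariance matrix. The result is asymptotically mixed normal (Jacod & Protter, 1998; Barndorff-Nielsen & Shephard, 2004) and efficient (Clément et al., 2013). When $p/n\to c>0$ the inverse is biased, and the bias depends on how the covolatility moves during the day.

Zheng & Li (2011) removed the effect of such movement by self-normalizing the returns. They assumed that the covolatility is a scalar process times a constant matrix, so that correlations never change. Under that assumption and with bounded eigenvalues, Lam et al. (2017), the starting point of this paper, added nonlinear shrinkage. They showed that the maximum exposure and actual risk of the resulting portfolio are $O(p^{-1/2})$, as they are for the theoretical portfolio; see Lam & Feng (2018) for more general covolatility. These bounds do not say that the two portfolios are close.

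The theoretical portfolio and its risk have been estimated under sparsity (Cai et al., 2020), and from identically distributed or elliptical returns (El Karoui, 2010; Bodnar et al., 2024; Hong et al., 2026). We know of no limit theory or efficiency bound when $p$ is proportional to $n$, $\Sigma_p$ is unstructured and correlations vary.

We supply both, for driftless and noise-free prices whose covolatility is independent of the driving Brownian motion and comparable to its average. The ratio $p/n$ is replaced by a matrix $K$, and the familiar variance inflation factor $(1-p/n)^{-1}$ by $(I-K)^{-1}$. Root-$n$ inference is possible exactly when the largest eigenvalue of $K$ stays below one. The efficient estimator reverses the logic of self-normalization, since it gives more weight to returns from volatile periods.

## 2. Framework and methodology

### 2·1. Integrated and realized covariance matrices

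Let the $p$-dimensional log-price satisfy ${\rm d}X_t=\Theta_t\,{\rm d}W_t$, where $W_t$ is a standard Brownian motion, and let it be observed at times $0=\tau_0<\dots<\tau_n=1$. Put
$$
x_\ell=X_{\tau_\ell}-X_{\tau_{\ell-1}},\qquad C_\ell=\int_{\tau_{\ell-1}}^{\tau_\ell}\Theta_t\Theta_t^{\rm T}\,{\rm d}t,\qquad \Sigma_p=\sum_{\ell=1}^nC_\ell .
$$
The realized covariance matrix is $\sum_\ell x_\ell x_\ell^{\rm T}$. Everything may depend on $n$, and limits are taken as $n\to\infty$. We write $|\cdot|$ and $|\cdot|_\infty$ for the Euclidean and maximum norms, $\|\cdot\|$ and $\|\cdot\|_{\rm F}$ for the operator and Frobenius norms, and $\circ$ for the entrywise product. Matrix inequalities are in the positive-semidefinite order.

*Assumption* 1. The process $\Theta_t$ and the observation times are deterministic.

*Assumption* 2. The matrix $\Sigma_p$ is positive definite. For some constant $\kappa\geq1$, we have $p\leq\kappa n$ and $\kappa^{-1}\Sigma_p\leq nC_\ell\leq\kappa\Sigma_p$ for all $\ell$.

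The returns are then independent with $x_\ell\sim N(0,C_\ell)$. If the covolatility and the times are random but independent of $W$, the results apply conditionally. Assumption 2 does not restrict the eigenvalues of $\Sigma_p$, so pervasive factors are allowed. The $C_\ell$ need not commute or vary slowly.

### 2·2. The effective dimension ratio

Let $A_\ell=\Sigma_p^{-1/2}C_\ell\Sigma_p^{-1/2}$ and $h_\ell={\rm tr}(A_\ell)$. Define the $n\times n$ matrix $K$ and the number $\rho$ by
$$
K_{k\ell}={\rm tr}(A_kA_\ell),\qquad \rho=\lambda_{\max}(K).
$$
The matrix $K$ is positive semidefinite with positive entries. Its row sums are the $h_\ell$, which add up to $p$. Hence
$$
p/n\leq\rho\leq\max_\ell h_\ell\leq\kappa p/n,
$$
with $\rho=p/n$ exactly when all the $h_\ell$ are equal.

### 2·3. Reweighted estimator

Suppose that $p<n$. Let $\mathsf X=(x_1,\dots,x_n)$, and let the columns of $N$ be an orthonormal basis of its null space. For $d\in\mathbb R^n$ write $D={\rm diag}(d)$. We choose $\hat d$ to minimize the convex function
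$$
f(d)=\sum_{\ell=1}^nd_\ell-\log\det(N^{\rm T}DN)\qquad\text{over }\{d:N^{\rm T}DN>0\}, \tag{1}
$$
and set $\hat d=1_n$ if there is no unique minimizer. Define $\Omega$, $Y$ and $\Gamma$, as functions of $d$, by
$$
G(d)=\begin{pmatrix}0&\mathsf X\\ \mathsf X^{\rm T}&-D\end{pmatrix}^{-1}=\begin{pmatrix}\Omega&Y^{\rm T}\\ Y&-\Gamma\end{pmatrix}. \tag{2}
$$
A hat denotes evaluation at $\hat d$. Our estimator of $\Sigma_p^{-1}$ is $\hat\Omega$. When no $\hat d_\ell$ vanishes,
$$
\hat\Omega=\Big(\sum_{\ell=1}^n x_\ell x_\ell^{\rm T}/\hat d_\ell\Big)^{-1}.
$$

Multiplying out (2) gives $\mathsf XY=I_p$ and $\Gamma=N(N^{\rm T}DN)^{-1}N^{\rm T}$. The gradient of $f$ has entries $1-\Gamma_{\ell\ell}$, and its Hessian is $\Gamma\circ\Gamma$.

The motivation is that bilinear forms in $\Omega$ behave like those in $(\sum_\ell\Gamma_{\ell\ell}C_\ell)^{-1}$, and minimizing (1) makes every $\Gamma_{\ell\ell}$ equal to one. Approximations of this kind for unequal covariances appear in Wagner et al. (2012). Niu et al. (2025) used related weights, computed from leverage scores of a known matrix, to remove inversion bias in randomized linear algebra. Here the $C_\ell$ are unknown, and each is seen through a single return.

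## 3. Asymptotic theory and practical implementation

Our positive results need one more condition, which implies $p<n$.

*Assumption* 3. There is a constant $\rho_0\in(0,1)$ such that $\rho\leq\rho_0$.

Under this assumption we write $K_*=(I_n-K)^{-1}$.

**Lemma 1.** *Let Assumptions 1–3 hold. With probability tending to one, (1) has a unique minimizer, and*
$$
\max_\ell|\hat d_\ell-(1-h_\ell)|\leq n^{-1/7},\qquad\|\hat\Gamma\circ\hat\Gamma-K_*\|\leq2n^{-1/40}.
$$

Thus the return $x_\ell$ receives a weight of about $1/(1-h_\ell)$. Assumption 3 allows some $h_\ell$ to exceed one. Those weights are then negative and $\hat\Omega$ is indefinite, but the results below still hold.

We estimate $\theta={\rm tr}(H\Sigma_p^{-1})$, where $H$ is a nonzero deterministic symmetric matrix whose rank is bounded in $n$. This includes every bilinear form in $\Sigma_p^{-1}$. With $\tilde H=\Sigma_p^{-1/2}H\Sigma_p^{-1/2}$, define
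$$
Q_k=n\sum_{\ell,\ell'}(K^k)_{\ell\ell'}\,{\rm tr}(\tilde HA_\ell\tilde HA_{\ell'}),\qquad V_m=2\sum_{k=0}^{m-1}Q_k .
$$
We show in the Appendix that
$$
\kappa^{-6}\rho^k\leq Q_k/\|\tilde H\|_{\rm F}^2\leq\kappa^2\rho^k. \tag{3}
$$
So $V_m$ has a finite limit as $m\to\infty$ exactly when $\rho<1$, and the limit is
$$
V=2n\sum_{\ell,\ell'}\{(I_n-K)^{-1}\}_{\ell\ell'}\,{\rm tr}(\tilde HA_\ell\tilde HA_{\ell'}).
$$

**Theorem 1.** *Under Assumptions 1–3, $(n/V)^{1/2}\{{\rm tr}(H\hat\Omega)-\theta\}\to N(0,1)$ in distribution.*

The first term $V_1$ is the classical fixed-dimensional variance. When all the $C_\ell$ are equal, $V=2\|\tilde H\|_{\rm F}^2/(1-p/n)$, in agreement with Wishart theory.

We next show that every term of the series is unavoidable. Fix a reference model $(C_\ell)$. For $\varepsilon\in(0,1)$, let $\mathcal N_\varepsilon$ be the set of models $(C'_\ell)$ such that
$$
(1-\varepsilon)C_\ell\leq C_\ell'\leq C_\ell\ \text{ for all }\ell,\qquad C_k'=C'_\ell\ \text{ whenever }C_k=C_\ell .
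$$
Primes denote quantities computed under $(C_\ell')$. For an estimator $T$, which may use knowledge of the reference model, put
$$
\mathcal R_\varepsilon(T,x)=\sup_{\mathcal N_\varepsilon}{\rm pr}'(n^{1/2}|T-\theta'|>x).
$$

**Theorem 2.** *Let the reference model satisfy Assumptions 1 and 2, and let $z$ be standard normal. For every $\varepsilon\in(0,1)$, $t>0$ and fixed $m\geq1$,*
$$
\liminf_{n\to\infty}\,\inf_T\mathcal R_\varepsilon(T,tV_m^{1/2})\geq{\rm pr}(|z|>t). \tag{4}
$$

*(i) If Assumption 3 holds, then (4) holds with $V$ in place of $V_m$, and the bound is attained:*
$$
\lim_{\varepsilon\downarrow0}\limsup_{n\to\infty}\mathcal R_\varepsilon\{{\rm tr}(H\hat\Omega),tV^{1/2}\}={\rm pr}(|z|>t).
$$

*(ii) If $\liminf\rho\geq1$, then $\inf_T\mathcal R_\varepsilon(T,x\|\tilde H\|_{\rm F})\to1$ for every $\varepsilon\in(0,1)$ and $x>0$.*

Part (ii) is not caused by rough volatility. If the reference model has two regimes with a known change point, then every model in $\mathcal N_\varepsilon$ is constant on the same two regimes.

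The proof hides low-rank perturbations in random directions. Verzelen & Gassiat (2018) and Kong & Valiant (2018) used this idea to limit the accuracy of estimation in regression when $p$ is much larger than $n$. Our prior is chosen so that the mixtures form an exact exponential family, which is what gives the sharp constant.

In practice (1) can be minimized by damped Newton steps from $d=(1-p/n)1_n$, at a cost of $O(n^3)$ per step. By Lemma 1, under Assumptions 1–3 the matrix $I_n-(\hat\Gamma\circ\hat\Gamma)^{-1}$ estimates $K$ consistently in operator norm.

## 4. Examples and applications

### 4·1. Varying $\gamma_t$

Take equally spaced observations, $p/n\to c$ and $\Theta_t=\gamma_t\Lambda$, where $\gamma_t$ is a fixed piecewise continuous function bounded away from zero and infinity. Then $K$ has rank one and
$$
\rho\to c\nu,\qquad\nu=\int_0^1\gamma_t^4\,{\rm d}t\Big/\Big(\int_0^1\gamma_t^2\,{\rm d}t\Big)^2 .
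$$
If $c\nu<1$, then $V/\|\tilde H\|_{\rm F}^2\to2\nu/(1-c\nu)$.

Suppose that $\gamma_t$ is known and that correlations are known to be constant. Applying Theorem 1 to the rescaled returns then gives the smaller variance $2/(1-c)$, for every $c<1$. Theorem 2 shows that this gain is lost as soon as correlations are allowed to vary by an arbitrarily small fixed amount.

In Designs I and II of Lam et al. (2017), $\nu=25/16$ and $\nu=113/81$. The threshold for $c$ therefore falls from 1 to 0·64 and about 0·72, respectively. The worst case under bounded eigenvalues is also explicit.

**Corollary 1.** *Let observations be equally spaced with $p/n\to c>0$. Consider all deterministic $\Theta_t$ for which the eigenvalues of $\Theta_t\Theta_t^{\rm T}$ lie in $[\lambda_-,\lambda_+]$, where $0<\lambda_-<\lambda_+$, and put*
$$
c_*=4\lambda_-\lambda_+/(\lambda_-+\lambda_+)^2 .
$$
*If $c<c_*$, then ${\rm tr}(H\hat\Omega)-\theta=O_{\rm p}(n^{-1/2}\|H\|_{\rm F})$ uniformly over this class. If $c>c_*$, no estimator has this property.*

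### 4·2. Portfolio allocation

Let $R(w)=(w^{\rm T}\Sigma_pw)^{1/2}$ be the actual risk of a portfolio $w$. The theoretical portfolio, its estimator and the estimated minimum variance are
$$
w_{\rm opt}=\frac{\Sigma_p^{-1}1_p}{1_p^{\rm T}\Sigma_p^{-1}1_p},\qquad\hat w=\frac{\hat\Omega1_p}{1_p^{\rm T}\hat\Omega1_p},\qquad\hat R^2=\frac1{1_p^{\rm T}\hat\Omega1_p}.
$$
Write $R_{\rm opt}=R(w_{\rm opt})$. Let $a_\ell=w_{\rm opt}^{\rm T}C_\ell w_{\rm opt}/R_{\rm opt}^2$ be the share of the minimum variance that accrues in interval $\ell$. The natural scale for the $j$th weight is $s_j$, where
$$
s_j^2=R_{\rm opt}^2(\Sigma_p^{-1})_{jj}-w_{{\rm opt},j}^2 .
$$
Finally let $y=\hat R^2\hat Y1_p$, whose entries are the adjusted portfolio returns $\hat w^{\rm T}x_\ell/\hat d_\ell$, and define
$$
\hat V=\frac n{\hat R^4}\Big\{2(y\circ y)^{\rm T}(\hat\Gamma\circ\hat\Gamma)^{-1}(y\circ y)-\frac43\sum_{\ell=1}^ny_\ell^4\Big\}.
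$$

**Theorem 3.** *Let $p\geq2$ and let Assumptions 1–3 hold. Then:*

*(i) $\max_j|\hat w_j-w_{{\rm opt},j}|/s_j=O_{\rm p}\{(n^{-1}\log p)^{1/2}\}$;*

*(ii) $\hat V=2n\,a^{\rm T}K_*a+o_{\rm p}(1)$, and $(n/\hat V)^{1/2}(\hat R^2/R_{\rm opt}^2-1)\to N(0,1)$ in distribution;*

*(iii) both $R^2(\hat w)/R_{\rm opt}^2$ and $|y|^2/R_{\rm opt}^2$ equal $a^{\rm T}K_*1_n+o_{\rm p}(1)$.*

*If Assumption 3 is replaced by $\liminf\rho\geq1$, then for every $\varepsilon\in(0,1)$ no estimator of $R^2_{\rm opt}$ has relative error $O_{\rm p}(n^{-1/2})$ uniformly over $\mathcal N_\varepsilon$. Likewise, no estimator of a given weight $w_{{\rm opt},j}$ has error $O_{\rm p}(s_jn^{-1/2})$ uniformly over $\mathcal N_\varepsilon$.*

We have $s_j^2\leq R_{\rm opt}^2/\lambda_{\min}(\Sigma_p)$. This is $O(1/p)$ when the condition number of $\Sigma_p$ is bounded, and also in factor models with $R^2_{\rm opt}=O(1/p)$ and $\lambda_{\min}(\Sigma_p)$ bounded below. In these cases, if $p/n\to c>0$, part (i) gives
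$$
|\hat w-w_{\rm opt}|_\infty=O_{\rm p}\{p^{-1}(\log p)^{1/2}\}.
$$
The exposure bounds of Lam et al. (2017) give $O(p^{-1/2})$ for the corresponding difference.

The portfolio $\hat w$ is built to be centred at $w_{\rm opt}$, and a shrinkage portfolio may have smaller actual risk. We have not determined the optimal rate above the threshold or studied finite-sample performance. Drift, leverage, microstructure noise and asynchronous trading are not covered.

## Appendix

### A·1. Conventions and cited results

Replacing $\mathsf X$ by $\Sigma_p^{-1/2}\mathsf X$ leaves $\hat d$ and $\hat\Gamma$ unchanged. It replaces $\hat\Omega$ by $\Sigma_p^{1/2}\hat\Omega\Sigma_p^{1/2}$ and $\hat Y$ by $\hat Y\Sigma_p^{1/2}$. We therefore take $\Sigma_p=I_p$ and $C_\ell=A_\ell$. We also take $H=\sum_{i=1}^r\lambda_iu_iu_i^{\rm T}$, with orthonormal $u_i$ and $\sum_i\lambda_i^2=1$. Put $A(b)=\sum_\ell b_\ell A_\ell$ and $a^{ij}_\ell=u_i^{\rm T}A_\ell u_j$, so that
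$$
Q_k=n\sum_{i,j}\lambda_i\lambda_j(a^{ij})^{\rm T}K^ka^{ij}.
$$
The letter $C$ denotes constants independent of $n$. An event is *overwhelming* if its complement has probability $O(n^{-k})$ for every $k$. We write $O_\prec(x)$ for a quantity bounded by $x$ times a power of $\log n$ on an overwhelming event.

*Proof of (3).* Each ${\rm tr}(HA_\ell HA_{\ell'})$ lies between $(\kappa n)^{-2}$ and $(\kappa/n)^2$, and $1_n^{\rm T}K^k1_n\leq n\rho^k$. This gives the upper bound. Since $h_\ell/(\kappa n)\leq K_{k\ell}\leq\kappa h_\ell/n$, the entries of the positive unit leading eigenvector $\phi$ of $K$ are within a factor $\kappa^2$ of each other. Hence $1_n^{\rm T}K^k1_n\geq\rho^k(1_n^{\rm T}\phi)^2\geq n\rho^k\kappa^{-4}$. ∎

Suppose that a function $F(\mathsf X)$ is $\lambda$-Lipschitz in Frobenius norm on an event $\mathcal E$ of probability at least $1/2$. Gaussian concentration, applied to a Lipschitz extension, gives
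$$
{\rm pr}\{\mathcal E,\ |F-E(F\mid\mathcal E)|>t\}\leq C\exp\{-nt^2/(C\lambda^2)\}. \tag{A1}
$$

We also use the following results. Let $L=\bar L+\Xi$ be a real symmetric $k\times k$ matrix, where $\bar L$ is deterministic and $\Xi$ has centred, jointly Gaussian entries. Put $\mathcal S(B)=E(\Xi B\Xi)$ and $\sigma^2=\|\mathcal S(I)\|$, and let $v^2$ be the operator norm of the covariance matrix of the entries of $\Xi$. When ${\rm Im}\,B>0$, the equation
$$
M^{-1}=\bar L-B-\mathcal S(M) \tag{A2}
$$
has a unique solution $M(B)$ with ${\rm Im}\,M>0$ (Helton et al., 2007). The function $k^{-1}{\rm tr}\,M(zI)$ is the Stieltjes transform of a probability measure, whose support is the spectrum of the associated free operator. Bandeira et al. (2023, Theorems 2.8 and 2.10) proved two facts.

(F1) For Hermitian $B$ and $\eta>0$, $\|E(L-B-{\rm i}\eta I)^{-1}-M(B+{\rm i}\eta I)\|\leq C\sigma^2v^2\eta^{-5}$.

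(F2) With probability at least $1-{\rm e}^{-t^2}$, every eigenvalue of $L$ is within $C\{(\sigma v)^{1/2}(\log k)^{3/4}+vt\}$ of that support.

### A·2. The matrix $G$ at the ideal weights

Assumptions 1–3 are in force in §§A·2–A·4. Let $d^0=1_n-h$, and let the subscript 0 denote evaluation at $d^0$. Put
$$
J=\begin{pmatrix}I_p&0\\0&-I_n\end{pmatrix},\qquad\Xi=\begin{pmatrix}0&\mathsf X\\\mathsf X^{\rm T}&0\end{pmatrix}.
$$
Here $\sigma^2\leq\kappa$ and $v^2\leq2\kappa/n$. Let $\mathcal D$ be the algebra of block-diagonal matrices $[B_1,b]$ with blocks $B_1\in\mathbb C^{p\times p}$ and ${\rm diag}(b)$. Then
$$
\mathcal S[B_1,b]=[A(b),\{{\rm tr}(A_\ell B_1)\}_\ell].
$$
In particular $G_0^{-1}=J+\mathcal S(J)+\Xi$, and $\mathcal S^2$ acts on $b$ as $K$. The rows of $K$ have Euclidean norm $O(n^{-1/2})$, so $|K^kb|_\infty\leq C\rho_0^{k}|b|_\infty$. Hence $\|\mathcal S^k\|\leq C\rho_0^{k/2}$ on $\mathcal D$.

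**Lemma A1.** *For some $C_0$, the event $\mathcal E=\{\|G_0\|\leq C_0,\ N^{\rm T}{\rm diag}(d^0)N>0\}$ is overwhelming. Moreover, for real symmetric $B\in\mathcal D$,*
$$
\|E(G_0\mid\mathcal E)-J\|\leq Cn^{-1/6},\qquad\|E(G_0BG_0\mid\mathcal E)-(1-\mathcal S)^{-1}B\|\leq Cn^{-1/12}\|B\|.
$$

*Proof.* For $s\in[0,1]$ let $L_s=J+s^2\mathcal S(J)+s\Xi$. With $M=J+\Delta$, equation (A2) for $L_s$ reads
$$
\Delta=\{J-B-s^2\mathcal S(\Delta)\}^{-1}-J .
$$
For small $F\in\mathcal D$ we have $(J-F)^{-1}-J=F+O(\|F\|^2)$, and $(1-s^2\mathcal S)^{-1}$ is uniformly bounded on $\mathcal D$. By the contraction principle there is $\epsilon_0>0$ such that, for $B\in\mathcal D$ with $\|B\|\leq\epsilon_0$, the equation has a solution
$$
\Delta=(1-s^2\mathcal S)^{-1}B+O(\|B\|^2). \tag{A3}
$$
This solution is continuous in $B$, and is Hermitian when $B$ is.

If ${\rm Im}\,B=\eta I$ with $\eta>0$, then ${\rm Im}\,M=\eta MM^*+\mathcal T({\rm Im}\,M)$, where $\mathcal T=s^2M\mathcal S(\cdot)M^*$. The map $\mathcal T$ preserves positivity and is within $C\epsilon_0$ of $s^2\mathcal S$. For small $\epsilon_0$, a fixed power of $\mathcal T$ therefore has norm below $1/2$, and
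$$
{\rm Im}\,M=\eta\sum_{k\geq0}\mathcal T^k(MM^*)>0 .
$$
By uniqueness, $J+\Delta=M(B)$. Letting $\eta\downarrow0$ shows that the support in (F2) does not meet $(-\epsilon_0,\epsilon_0)$.

Apply (F2), with $t$ a small multiple of $n^{1/2}$, on a fine but fixed grid of values of $s$. Since $\|\Xi\|\leq C$ on an overwhelming event, we obtain $\sup_s\|L_s^{-1}\|\leq C_0$ on an overwhelming event. There $L_1$ has the same inertia as $L_0=J$, namely $p$ positive and $n$ negative eigenvalues. By congruence, the inertia of $L_1$ is also $(p,p)$ plus that of $-N^{\rm T}{\rm diag}(d^0)N$. This proves the first claim.

For small real symmetric $B\in\mathcal D$ and small $\eta$, on $\mathcal E$,
$$
(L_1-B-{\rm i}\eta I)^{-1}=G_0+G_0BG_0+O(\eta+\|B\|^2).
$$
Combining this with (A3) and (F1) at $\eta=n^{-1/6}$ gives
$$
E(G_0+G_0BG_0\mid\mathcal E)=J+(1-\mathcal S)^{-1}B+O(n^{-1/6}+\|B\|^2).
$$
Take first $B=0$ and then $\|B\|=n^{-1/12}$. ∎

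By the resolvent identity, $G_0$ is $C$-Lipschitz in Frobenius norm on $\mathcal E$. So by (A1), for any given pair of unit vectors, the bilinear forms of $G_0$ and $G_0BG_0$ themselves obey the approximations of Lemma A1 on an overwhelming event. The choices $B=[0,b]$ and $B=[A(b),0]$ give, in this sense,
$$
\Gamma_0\,{\rm diag}(b)\Gamma_0\approx{\rm diag}(K_*b),\qquad Y_0^{\rm T}{\rm diag}(b)Y_0\approx A(K_*b),\qquad\Omega_0A(b)\Omega_0\approx A(K_*b). \tag{A4}
$$
The error is $O(n^{-1/12}|b|_\infty)$ in the first two cases and $O(n^{-1/12}\|A(b)\|)$ in the third.

### A·3. Proof of Lemma 1

Changing the sign of $x_\ell$ preserves $\mathcal E$ and changes the sign of $(\Gamma_0)_{k\ell}$ for $k\neq\ell$. These entries therefore have conditional mean zero. By (A1) and Lemma A1,
$$
(\Gamma_0)_{k\ell}=O_\prec(n^{-1/2})\quad(k\neq\ell),\qquad(\Gamma_0)_{\ell\ell}=1+O_\prec(n^{-1/6}).
$$
Let $F=\Gamma_0\circ\Gamma_0-K_*$. The entries of $K_*-I_n=K+KK_*K$ are $O(1/n)$. So $F$ has diagonal entries $O_\prec(n^{-1/6})$, and its off-diagonal part $F_1$ has entries $O_\prec(1/n)$.

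For $b,b'\in\{-1,1\}^n$, the function
$$
n^{-1}b^{\rm T}(\Gamma_0\circ\Gamma_0)b'=n^{-1}{\rm tr}\{\Gamma_0\,{\rm diag}(b)\Gamma_0\,{\rm diag}(b')\}
$$
is $Cn^{-1/2}$-Lipschitz on $\mathcal E$. By Lemma A1 its conditional mean is $n^{-1}b^{\rm T}K_*b'+O(n^{-1/12})$. Inequality (A1) with $t=n^{-1/12}$ permits a union bound over all $4^n$ pairs. Hence, on an overwhelming event,
$$
|b^{\rm T}F_1b'|\leq Cn^{11/12}|b|_\infty|b'|_\infty\qquad\text{for all }b,b'\in\mathbb R^n .
$$
Taking $b$ and $b'$ to be columns of $F_1$ shows that the entries of $F_1^3$ are $O_\prec(n^{-13/12})$. Thus $\|F_1\|^3=O_\prec(n^{-1/12})$, and $\|F\|\leq n^{-1/40}$ on an overwhelming event.

As $K_*\geq I_n$, the solution $x$ of $(\Gamma_0\circ\Gamma_0)x=b$ satisfies $|x|\leq2n^{1/2}|b|_\infty$. Substituting this into each row of the system gives $|x|_\infty=O_\prec(1)|b|_\infty$, uniformly in $b$.

Now $\Gamma(d^0+\delta)=\Gamma_0-\Gamma_0\,{\rm diag}(\delta)\Gamma_0+O(|\delta|_\infty^2)$ in operator norm, and the remainder has derivative $O(|\delta|_\infty)$. So the equations $\Gamma_{\ell\ell}(d^0+\delta)=1$ take the form
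$$
\delta=(\Gamma_0\circ\Gamma_0)^{-1}\{O_\prec(n^{-1/6})+O(|\delta|_\infty^2)\}.
$$
The right-hand side is a contraction of the cube $|\delta|_\infty\leq n^{-1/7}$, and so has a fixed point.

Throughout this cube, $N^{\rm T}DN>0$ and $\|G-G_0\|\leq Cn^{-1/7}$. The inequality $\|A\circ B\|\leq\|A\|\|B\|$ then gives $\|\Gamma\circ\Gamma-K_*\|\leq2n^{-1/40}$ there. A critical point of the convex function $f$ with positive-definite Hessian is its unique minimizer. ∎

### A·4. Proof of Theorem 1

Let $\mathcal G\subset\mathcal E$ be the overwhelming event on which the cube of §A·3 contains a critical point of $f$ and $\Gamma\circ\Gamma\geq I_n/2$ throughout the cube. For two data matrices $\mathsf X,\mathsf X'\in\mathcal G$, strong convexity gives
$$
|\hat d-\hat d'|\leq2|\nabla f(\hat d';\mathsf X)-\nabla f(\hat d';\mathsf X')|\leq C\|\mathsf X-\mathsf X'\|_{\rm F}.
$$
Hence $\hat G$ is $C$-Lipschitz on $\mathcal G$. The event $\mathcal G$ and the vector $\hat d$ are invariant under sign changes of the returns. Therefore (A1) gives
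$$
|\hat Yv|_\infty=O_\prec(n^{-1/2}|v|)\qquad\text{for deterministic }v. \tag{A5}
$$

By the implicit function theorem, $\hat d$ is smooth near each point of $\mathcal G$. Fix unit vectors $u$ and $v$. Let $\partial_\ell$ denote the derivative with respect to $x_\ell$ in the direction $\xi=A_\ell u$, put $\delta=\partial_\ell\hat d$, and let $e_\ell$ be the $\ell$th coordinate vector. Differentiating (2) gives
$$
\begin{aligned}
\partial_\ell\hat\Omega&=-\hat\Omega\xi e_\ell^{\rm T}\hat Y-\hat Y^{\rm T}e_\ell\xi^{\rm T}\hat\Omega+\hat Y^{\rm T}{\rm diag}(\delta)\hat Y,\\
\partial_\ell\hat Y&=-\hat Y\xi e_\ell^{\rm T}\hat Y+\hat\Gamma e_\ell\xi^{\rm T}\hat\Omega-\hat\Gamma\,{\rm diag}(\delta)\hat Y,\\
\partial_\ell\hat\Gamma&=-\hat Y\xi e_\ell^{\rm T}\hat\Gamma-\hat\Gamma e_\ell\xi^{\rm T}\hat Y^{\rm T}-\hat\Gamma\,{\rm diag}(\delta)\hat\Gamma .
\end{aligned}
$$
The diagonal of $\hat\Gamma$ is identically one. The last line therefore yields
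$$
\delta=-2(\hat\Gamma\circ\hat\Gamma)^{-1}\{(\hat Y\xi)\circ(\hat\Gamma e_\ell)\},\qquad|\delta|=O_\prec(n^{-3/2}).
$$
The second line and (A5) now give
$$
\partial_\ell(\hat Yv)_\ell=u^{\rm T}A_\ell\hat\Omega v+O_\prec(n^{-2}).
$$

Let $\varphi$ be bounded by one, smooth near each point of $\mathcal G$, and $O(n^{1/2})$-Lipschitz on $\mathcal G$. Multiply the identity $u^{\rm T}v=\sum_\ell(u^{\rm T}x_\ell)(\hat Yv)_\ell$ by $\varphi$, and use the Gaussian formula $E\{(u^{\rm T}x_\ell)F\}=E(\partial_\ell F)$. Since $\sum_\ell A_\ell=I_p$,
$$
E\{1_{\mathcal G}\,u^{\rm T}(I_p-\hat\Omega)v\,\varphi\}=\sum_\ell E\{1_{\mathcal G}(\hat Yv)_\ell\,\partial_\ell\varphi\}+O(n^{-1}\log^Cn). \tag{A6}
$$
To justify the restriction to $\mathcal G$, apply the Gaussian formula to a bounded Lipschitz extension of $(\hat Yv)_\ell\varphi$. Its derivative agrees with the original almost everywhere on $\mathcal G$. Off $\mathcal G$ it is bounded by a power of $n$, so that part contributes negligibly.

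Taking $\varphi=1$ bounds the bias, and (A1) gives
$$
{\rm pr}\{\mathcal G,\ |u^{\rm T}(\hat\Omega-I_p)v|>tn^{-1/2}\}\leq C\exp(-t^2/C). \tag{A7}
$$

Put $S=n^{1/2}{\rm tr}\{H(\hat\Omega-I_p)\}$. For $u=u_i$, the formula for $\partial_\ell\hat\Omega$, with (A5) and (A7), gives
$$
n^{-1/2}\partial_\ell S=-2\sum_j\lambda_ja^{ij}_\ell(\hat Yu_j)_\ell+O_\prec(n^{-2}).
$$
Take $u=v=u_i$ and $\varphi={\rm e}^{{\rm i}tS}$ in (A6), multiply by $-n^{1/2}\lambda_i$, and sum over $i$. Uniformly for bounded $t$,
$$
E(1_{\mathcal G}S{\rm e}^{{\rm i}tS})={\rm i}t\,E\Big\{1_{\mathcal G}{\rm e}^{{\rm i}tS}\;2n\sum_{i,j}\lambda_i\lambda_j\,u_i^{\rm T}\hat Y^{\rm T}{\rm diag}(a^{ij})\hat Yu_j\Big\}+o(1).
$$
By (A4) and $\|\hat Y-Y_0\|\leq Cn^{-1/7}$, the expression following ${\rm e}^{{\rm i}tS}$ on the right equals $V+o_{\rm p}(1)$. It is also bounded on $\mathcal G$.

Thus $\psi(t)=E(1_{\mathcal G}{\rm e}^{{\rm i}tS})$ satisfies $\psi'(t)=-tV\psi(t)+o(1)$, and so $\psi(t)=\exp(-Vt^2/2)+o(1)$. By (3), $V$ is bounded away from zero and infinity, which completes the proof. ∎

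### A·5. Proof of Theorem 2

Only Assumptions 1 and 2 are used to prove (4). We may pass to subsequences along which $r$ is constant and the finitely many bounded scalars below converge.

*Step 1: an exponential family of mixtures.* Let $\alpha=(i,j)$ range over $\{1,\dots,r\}\times\{1,\dots,m\}$. Put $u_\alpha=u_i$, $\zeta_\alpha=\zeta j/m$ and $Z={\rm diag}(\zeta_\alpha)$. The constant $\zeta>0$ will be small in terms of $\kappa$, $r$, $m$ and $\varepsilon$ only. In particular $\zeta\max_\ell h_\ell\leq1/2$.

For a fixed $\pi\in(0,\infty)^{rm}$, let $B$ be the matrix with columns
$$
b_\alpha=n^{1/4}\pi_\alpha^{1/2}u_\alpha+g_\alpha,
$$
where the $g_\alpha$ are orthogonal to $u_1,\dots,u_r$. Define the perturbed model and an auxiliary matrix by
$$
C'_\ell=\{A_\ell^{-1}+B(Z^{-1}-h_\ell I)^{-1}B^{\rm T}\}^{-1},\qquad F_\ell=B^{\rm T}A_\ell B-h_\ell I .
$$
Give $(g_\alpha)$ the prior with density ${\rm e}^\Psi/\mathcal Z(\pi)$ with respect to the standard Gaussian law on its range, where
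$$
\Psi=\tfrac12\sum_\ell\{{\rm tr}(ZF_\ell)-\log\det(I+ZF_\ell)\}\geq0 .
$$
The likelihood ratio of $(C_\ell')$ to $(A_\ell)$ is a constant, free of $B$, times
$$
\prod_\ell\det(I+ZF_\ell)^{1/2}\exp\Big(-\tfrac12\sum_\alpha b_\alpha^{\rm T}S_\alpha b_\alpha\Big),\qquad S_\alpha=\sum_\ell\frac{x_\ell x_\ell^{\rm T}}{\zeta_\alpha^{-1}-h_\ell}\geq0 .
$$
The determinants cancel against the prior. Since $\sum_\ell F_\ell=B^{\rm T}B-pI$, the product of prior and likelihood ratio is a constant times
$$
\mathcal Z(\pi)^{-1}\exp\Big[-\tfrac12\sum_\alpha\{|g_\alpha|^2+b_\alpha^{\rm T}(S_\alpha-\zeta_\alpha I)b_\alpha\}\Big].
$$
Each summand is a homogeneous quadratic form in $(\pi_\alpha^{1/2},g_\alpha)$ and is positive definite in $g_\alpha$. After integrating out the $g_\alpha$, the marginal law $P_\pi$ of the data therefore has a density of the form
$$
\mathcal Z(\pi)^{-1}\exp\{\pi^{\rm T}U(\mathsf X)\}\,q(\mathsf X), \tag{A8}
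$$
where $U$ and $q$ do not depend on $\pi$.

*Step 2: the normalizing constant.* Write $a_\ell^{\alpha\beta}=u_\alpha^{\rm T}A_\ell u_\beta$. We claim that
$$
\log\mathcal Z(\pi)=z_n+\tfrac12\pi^{\rm T}\mathcal I\pi+o(1),\qquad
\mathcal I_{\alpha\beta}=\tfrac n2\,\zeta_\alpha\zeta_\beta(a^{\alpha\beta})^{\rm T}(I-\zeta_\alpha\zeta_\beta K)^{-1}a^{\alpha\beta}, \tag{A9}
$$
where $z_n$ does not depend on $\pi$. In this step and the next, probabilities refer to the standard Gaussian law of $(g_\alpha)$.

Let $\omega(x)=\min(x^2,|x|)$. The eigenvalues of $ZF_\ell$ are at least $-1/2$, and $x-\log(1+x)\leq\omega(x)$ for $x\geq-1/2$. Hence $\Psi\leq C\zeta\sum_\ell\omega(\|F_\ell\|)$. We have $\|E(F_\ell)\|=O(n^{-1/2})$, and for large $n$ Bernstein's inequality gives
$$
{\rm pr}\{\|F_\ell-E(F_\ell)\|>x\}\leq C\exp\{-n\omega(x)/C\},
$$
with $C$ free of $\pi$. By convexity, for small $\zeta$,
$$
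E({\rm e}^{2\Psi})\leq n^{-1}\sum_\ell E\exp\{2C\zeta n\,\omega(\|F_\ell\|)\}=O(1). \tag{A10}
$$
So ${\rm e}^\Psi$ is uniformly integrable. Also, events of vanishing Gaussian probability have vanishing prior probability.

Represent $g_\alpha$ as the projection of $\tilde g_\alpha\sim N(0,I_p)$, and put
$$
\xi^{\alpha\beta}_\ell=\tilde g_\alpha^{\rm T}A_\ell\tilde g_\beta-1_{\{\alpha=\beta\}}h_\ell,\qquad\mu^{\alpha\beta}=(n\pi_\alpha\pi_\beta)^{1/2}a^{\alpha\beta}.
$$
The $(\alpha,\beta)$ entry of $F_\ell$ differs from $\mu_\ell^{\alpha\beta}+\xi_\ell^{\alpha\beta}$ by $O(n^{-3/4})$ in root mean square, and $E\|F_\ell\|^3=O(n^{-3/2})$. Therefore $\Psi=\Psi_2+o_{\rm p}(1)$, where
$$
\Psi_2=\tfrac14\sum_{\alpha,\beta}\zeta_\alpha\zeta_\beta\,|\mu^{\alpha\beta}+\xi^{\alpha\beta}|^2 .
$$
For distinct unordered pairs the vectors $\xi^{\alpha\beta}$ are uncorrelated. Their covariance is $K$ if $\alpha\neq\beta$ and $2K$ if $\alpha=\beta$. Let $\Psi_2^*$ be obtained by replacing them with independent Gaussian vectors having these covariances. Since ${\rm tr}(K)=O(1)$, both $\Psi_2$ and $\Psi_2^*$ are tight.

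To compare their Laplace transforms, use ${\rm e}^{-|x|^2/2}=E({\rm e}^{{\rm i}\gamma^{\rm T}x})$, with an independent $\gamma\sim N(0,I_n)$ for each unordered pair. Given these vectors, we need the characteristic function of a centred quadratic form in $(\tilde g_\alpha)$. The matrix of this form has blocks proportional to $A(\gamma)$, and
$$
E\|A(\gamma)\|_{\rm F}^2={\rm tr}(K)=O(1),\qquad E\,{\rm tr}\{A(\gamma)^4\}=O(1/n).
$$
The matrix thus has Frobenius norm $O_{\rm p}(1)$ and operator norm $o_{\rm p}(1)$. So the characteristic function differs by $o_{\rm p}(1)$ from that of a normal variable with the same variance.

It follows that $\Psi$ and $\Psi_2^*$ have the same subsequential limit laws. A direct Gaussian integral gives $E({\rm e}^{2\Psi_2^*})=O(1)$ for small $\zeta$, and
$$
E({\rm e}^{\Psi_2^*})=\exp(\pi^{\rm T}\mathcal I\pi/2)\prod_{\alpha\leq\beta}\det(I-\zeta_\alpha\zeta_\beta K)^{-1/2}.
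$$
Together with (A10), this proves (A9).

*Step 3: the neighbourhood and the target.* We have
$$
A_\ell^{-1}\leq(C_\ell')^{-1}\leq(1+2\zeta\kappa\|B\|^2/n)A_\ell^{-1},
$$
and $\|B\|^2\leq2rm\kappa n$ with probability tending to one. Also $C'_\ell$ depends on $\ell$ only through $A_\ell$. For small $\zeta$, the prior probability of $\mathcal N_\varepsilon$ therefore tends to one.

Let $\mathsf B=(A_1B,\dots,A_nB)$, and let $\mathsf D$ be block diagonal with blocks $Z^{-1}+F_\ell$. Two applications of the Woodbury identity give
$$
\Sigma_p'=I_p-\mathsf B\mathsf D^{-1}\mathsf B^{\rm T},\qquad(\Sigma_p')^{-1}=I_p+\mathsf B(\mathsf D-\mathsf B^{\rm T}\mathsf B)^{-1}\mathsf B^{\rm T}.
$$
Each entry of $\mathsf B^{\rm T}\mathsf B-K\otimes I$ is $O(n^{-3/2})$ in root mean square, and $\max_\ell\|F_\ell\|=o_{\rm p}(1)$. Hence, in operator norm,
$$
\mathsf D-\mathsf B^{\rm T}\mathsf B=I_n\otimes Z^{-1}-K\otimes I+o_{\rm p}(1).
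$$
Up to an error of Euclidean norm $O_{\rm p}(n^{-1/2})$, the vector $\mathsf B^{\rm T}u_i$ has entries $n^{1/4}\pi_\alpha^{1/2}a^{\alpha i}_\ell$, where $a_\ell^{\alpha i}=u_\alpha^{\rm T}A_\ell u_i$. Consequently $u_i^{\rm T}\{(\Sigma'_p)^{-1}-I_p\}u_{i'}=O_{\rm p}(n^{-1/2})$, and
$$
n^{1/2}(\theta'-\theta)=\eta^{\rm T}\pi+o_{\rm p}(1),\qquad\eta_\alpha=n\zeta_\alpha\sum_i\lambda_i(a^{\alpha i})^{\rm T}(I-\zeta_\alpha K)^{-1}a^{\alpha i}. \tag{A11}
$$
By (A10), these statements also hold under the prior.

*Step 4: a least favourable direction.* Choose $\gamma_1,\dots,\gamma_m$ so that the moments $M_k=\sum_j\gamma_j(\zeta j/m)^k$ equal one for $k=1,\dots,m$. This is a Vandermonde system, and its solution satisfies $\gamma_j=O(\zeta^{-m})$. Hence $|M_k|\leq C\zeta^{k-m}$ for $k>m$.

Put $\dot\pi_{(i,j)}=\lambda_i\gamma_j$. Expand the inverses in (A9) and (A11) and use (3). Uniformly in $n$,
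$$
\dot\pi^{\rm T}\mathcal I\dot\pi=\tfrac12\sum_{k\geq0}M_{k+1}^2Q_k=\tfrac14V_m+O(\zeta),\qquad
\eta^{\rm T}\dot\pi=\sum_{k\geq0}M_{k+1}Q_k=\tfrac12V_m+O(\zeta).
$$

Given $s_0>0$, choose $\pi^0$ so large that $\pi^0+s\dot\pi$ stays in a compact subset of $(0,\infty)^{rm}$ for $|s|\leq s_0$. By (A8) and (A9), the moment generating function of $U$ under $P_{\pi^0}$ converges near zero to that of a normal vector. By (A8) again, the experiments $(P_{\pi^0+s\dot\pi})_{|s|\leq s_0}$ converge to a normal location experiment with information $\lim\dot\pi^{\rm T}\mathcal I\dot\pi$.

The supremum over $\mathcal N_\varepsilon$ dominates the average under each prior, up to $o(1)$. By (A11), the rescaled target is affine in $s$ with slope $\eta^{\rm T}\dot\pi$, up to $o_{\rm p}(1)$. For a bounded loss and any finite set of values of $s$, the limiting minimax risk is at least that of the limit experiment (Le Cam & Yang, 2000).

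Let the finite set become dense and let $s_0\to\infty$. The left-hand side of (4) is then at least the limit of ${\rm pr}(\sigma_*|z|>tV_m^{1/2})$, where
$$
\sigma_*^2=(\eta^{\rm T}\dot\pi)^2/(\dot\pi^{\rm T}\mathcal I\dot\pi)=V_m+O(\zeta).
$$
Letting $\zeta\downarrow0$ proves (4).

*Step 5: parts (i) and (ii).* Under Assumption 3, (3) shows that $V_m/V\to1$ as $m\to\infty$, uniformly in $n$. This gives the lower bound in (i).

On $\mathcal N_\varepsilon$ with $\varepsilon$ small, the entries of $K$ and $K_*$ change by $O(\varepsilon/n)$, and the traces in $V$ change by $O(\varepsilon/n^2)$. So Assumptions 2 and 3 persist with slightly larger constants, and $V'=V+O(\varepsilon)$. Theorem 1 holds along every sequence of such models, and hence uniformly over them. This proves attainment.

If $\liminf\rho\geq1$, then (3) gives $V_m\geq m\kappa^{-6}$ for large $n$. Part (ii) follows from (4) with $t=x\kappa^3m^{-1/2}$, on letting $m\to\infty$. ∎

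### A·6. Proofs of Corollary 1 and Theorem 3

*Proof of Corollary 1.* Assumption 2 holds uniformly over the class. The leading eigenvector of $K$ satisfies $\rho\phi_\ell={\rm tr}\{A_\ell A(\phi)\}$. In the original coordinates this equals ${\rm tr}(C_\ell P)$ for a single matrix $P\geq0$. The entries of $\phi$ are therefore within a factor $\lambda_+/\lambda_-$ of each other, and the Kantorovich inequality gives $(1_n^{\rm T}\phi)^2\geq nc_*$. Also
$$
\rho\,1_n^{\rm T}\phi={\rm tr}\,A(\phi)\leq p^{1/2}\|A(\phi)\|_{\rm F}=(p\rho)^{1/2}.
$$
Hence $\rho\leq p/(nc_*)$, and Theorem 1 applies uniformly when $c<c_*$.

If $c>c_*$, take $\lambda$ slightly larger than $\lambda_-$. Let $\Theta_t\Theta_t^{\rm T}$ equal $\lambda_+I_p$ for a fraction $\lambda/(\lambda+\lambda_+)$ of the day, and $\lambda I_p$ otherwise. Then
$$
\rho\to c(\lambda+\lambda_+)^2/(4\lambda\lambda_+)>1 .
$$
For small $\varepsilon$, every model in $\mathcal N_\varepsilon$ is realized by a piecewise constant covolatility in the class. Now apply Theorem 2(ii). ∎

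*Proof of Theorem 3.* Let $u$ and $v_j$ be the unit vectors along $\Sigma_p^{-1/2}1_p$ and $\Sigma_p^{-1/2}(e_j-w_{{\rm opt},j}1_p)$. They are orthogonal. In the coordinates of §A·1, we have $a_\ell=u^{\rm T}A_\ell u$ and
$$
\frac{\hat w_j-w_{{\rm opt},j}}{s_j}=\frac{v_j^{\rm T}\hat\Omega u}{u^{\rm T}\hat\Omega u},\qquad
\frac{\hat R^2}{R^2_{\rm opt}}=\frac1{u^{\rm T}\hat\Omega u},\qquad
\frac{R^2(\hat w)}{R^2_{\rm opt}}=\frac{u^{\rm T}\hat\Omega^2u}{(u^{\rm T}\hat\Omega u)^2},\qquad
\frac y{R_{\rm opt}}=\frac{\hat Yu}{u^{\rm T}\hat\Omega u}. \tag{A12}
$$
Part (i) follows from (A7) and a union bound. Part (iii) follows from (A4) with $b=1_n$, because $\|\hat G-G_0\|\leq Cn^{-1/7}$ on $\mathcal G$.

For (ii), Theorem 1 reduces the problem to the consistency of $\hat V$. Put $b^*=K_*a$ and $\hat b=(\hat Yu)\circ(\hat Yu)$, and note that $|b^*|_\infty=O(1/n)$. By (A5), (A7) and Lemma 1,
$$
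\hat V=\tfrac23n|\hat b|^2-2n\,\hat b^{\rm T}K\hat b+o_{\rm p}(1).
$$
By (A4), $b^{\rm T}(\hat b-b^*)=O_\prec(n^{-1/12}|b|_\infty)$ for deterministic $b$. Applying this to the rows of $K$ and then to $Kb^*$ gives
$$
n\,\hat b^{\rm T}K\hat b=n(b^*)^{\rm T}Kb^*+o_{\rm p}(1).
$$

To treat $|\hat b|^2$, let $\Omega^{(\ell)}$ be $\Omega_0$ computed without the $\ell$th return. The Schur complement formulae give
$$
(Y_0u)_\ell=(\Gamma_0)_{\ell\ell}\,x_\ell^{\rm T}\Omega^{(\ell)}u,\qquad
\Omega^{(\ell)}u=\Omega_0u+Y_0^{\rm T}e_\ell\,(Y_0u)_\ell/(\Gamma_0)_{\ell\ell}.
$$
Bound (A5) also holds for $Y_0$, by the same proof. Given the other returns, $x_\ell^{\rm T}\Omega^{(\ell)}u$ is centred normal. By (A4) with $b=ne_\ell$, its conditional variance is $b^*_\ell+O_\prec(n^{-13/12})$. Hence
$$
E\{(Y_0u)_\ell^4\mid\mathcal E\}=3(b_\ell^*)^2+o(n^{-2})
$$
uniformly in $\ell$.

On vectors obeying (A5), the map $x\mapsto n\sum_\ell x_\ell^4$ has Lipschitz constant at most a power of $\log n$. So (A1) and $|\hat Yu-Y_0u|\leq Cn^{-1/7}$ give $n|\hat b|^2=3n|b^*|^2+o_{\rm p}(1)$. Therefore
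$$
\hat V=2n(b^*)^{\rm T}(I_n-K)b^*+o_{\rm p}(1)=2n\,a^{\rm T}K_*a+o_{\rm p}(1).
$$

Finally, the first two identities in (A12) remain valid when $\hat w$, $\hat R$ and $\hat\Omega$ are replaced by $w'_{\rm opt}$, $R'_{\rm opt}$ and $(\Sigma_p')^{-1}$. Under the priors of §A·5, these two targets therefore satisfy (A11), with $H$ proportional to $uv_j^{\rm T}+v_ju^{\rm T}$ and to $-uu^{\rm T}$ respectively. The lower bound uses the target only through (A11), so it applies to both. ∎
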